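# Minimum Transversals beyond Submodular and Posi-modular Systems: A Complexity Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a set function on a finite set $V$, and let $p:V\to\mathbb R_+$ be a demand. The minimum transversal problem asks for a smallest set meeting every nonempty $X\subseteq V$ with $f(X)<\max_{v\in X}p(v)$. Sakashita, Makino, Nagamochi and Fujishige solved it in polynomial time when $f$ is submodular and posi-modular. We determine how far these hypotheses can be relaxed.

Suppose that $f$ is a weighted sum of local terms taken from a fixed finite set $\Gamma$ of rational set functions. Outside three degenerate cases, which we also classify, the decision problem is polynomial if $\Gamma$ has both properties, NP-complete if it is only submodular, coNP-complete if it is only posi-modular, and $\Sigma_2^p$-complete if it is neither. In the oracle model, adjoining any one further function to the class of submodular posi-modular functions, and closing under minors and nonnegative combinations, forces $\Omega(3^{n/3})$ queries, where $n=|V|$. For uniform demands, we characterize the classes of nonnegative functions that are closed in this sense, contain the directed cut functions, and always yield tree hypergraphs.

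## 1 Introduction

Let $V$ be a finite set, $f:2^V\to\mathbb R$ a function with $f(\emptyset)=0$, and $p:V\to\mathbb R_+$ a demand function. A nonempty set $X$ is *deficient* if $f(X)<\max_{v\in X}p(v)$. We study the problem of meeting all deficient sets with as few elements as possible. When $f$ is the cut function of a network, this is the source location problem.

Sakashita et al. [13] proved that the minimal deficient sets form a tree hypergraph whenever $f$ is posi-modular, and gave a polynomial-time algorithm when $f$ is also submodular. They showed that the class of *all* submodular functions is intractable, by an NP-hardness proof and a lower bound of $2^{n/2}$ oracle calls. The class of *all* posi-modular functions is intractable as well. Minimizing such a function over nonempty sets takes exponentially many calls [9], and in fact $\Omega(2^{0.32n})$ calls [7].

These results leave room for a tractable class somewhat larger than that of [13]. For example, one might allow links with slightly different capacities in their two directions, or one additional way of charging for a split hyperedge. We rule out every extension of this kind. Our results are as follows.

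1. For every finite set $\Gamma$ of rational local functions, we determine the complexity of the problem on sums of terms from $\Gamma$. Outside three degenerate cases, submodularity removes the universal quantifier from the problem, posi-modularity removes the existential one, and each resulting upper bound of NP, coNP or $\Sigma_2^p$ is attained (Theorem 4).
2. If a nondegenerate $\Gamma$ violates even one posi-modular inequality, then every hypergraph can be encoded in its minimal deficient sets. The encoding has linear size and preserves the transversal and matching numbers (Theorem 6).
3. Every class that properly contains the submodular posi-modular functions, and is closed under minors and nonnegative combinations, requires $\Omega(3^{n/3})$ oracle calls, even with randomization (Theorem 7). This exceeds $2^{n/2}$, although our instances use nonzero demands and those of [13] do not.
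4. For a uniform demand the structural boundary is different. Among nonnegative extensions of directed cut functions, it is given exactly by a cyclic inequality that appears in [13] as an auxiliary lemma (Theorems 18 and 19). We do not obtain a full complexity classification for uniform demands.

Classifying a problem by its permitted local terms is standard in valued constraint satisfaction. The closest results are the dichotomies of Cohen et al. [3] for minimization and of Fulla et al. [5] for minimization over nontrivial sets. Our treatment of non-submodular terms uses the usual quadratic gadgets of that area. For directed networks with nonuniform demands, NP-hardness and logarithmic inapproximability are known [10, 12]. Our oracle bounds hide a single changed value, as in [13, Theorem 7]. The main new step is an amplification. One violated posi-modular inequality lets two deficient sets compete for an element, and a weighted binary tree of such violations lets arbitrarily many do so without interfering with each other.

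Section 2 gives definitions and states the main theorems. Sections 3 and 4 treat the failure of submodularity and of posi-modularity, respectively. Section 5 proves the oracle bounds, and Section 6 deals with uniform demands. Section 7 gives applications, and Section 8 lists open questions.

## 2 Preliminaries

### 2.1 Hypergraphs and transversals

For a family $\mathcal E$ of nonempty subsets of $V$, let $\tau(\mathcal E)$ be the least size of a *transversal*, that is, a set meeting all members. Let $\nu(\mathcal E)$ be the largest number of pairwise disjoint members. We call $\mathcal E$ a *tree hypergraph* if its members induce subtrees of some tree on $V$. It has the *Helly property* if any pairwise intersecting members have a common element.

**Theorem 1** (see [11]) *A family is a tree hypergraph if and only if it has the Helly property and its intersection graph is chordal. Every tree hypergraph satisfies $\tau=\nu$.*

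All set functions in this paper vanish at $\emptyset$. We write $f(ab)$ for $f(\{a,b\})$, and $[P]$ for the indicator of a statement $P$. A function $f$ is *submodular* if it always satisfies (1), and *posi-modular* if it always satisfies (2):

$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y), \tag{1}$$

$$f(X)+f(Y)\ge f(X-Y)+f(Y-X). \tag{2}$$

Taking $X=Y$ shows that posi-modular functions are nonnegative. Let $\mathcal W(f,p)$ be the family of minimal deficient sets, and let $\tau(f,p)$ and $\nu(f,p)$ be its transversal and matching numbers.

**Theorem 2** (Sakashita et al. [13]) *If $f$ is posi-modular, then $\mathcal W(f,p)$ is a tree hypergraph. If $f$ is also submodular, a minimum transversal can be found in polynomial time from a value oracle for $f$.*

**Theorem 3** (van den Heuvel and Johnson [8]) *If transversals of a tree hypergraph on $n$ elements can be recognized in time $S(n)$, then a minimum one can be found in time $O(n^3S(n))$.*

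### 2.2 Systems generated by local functions

Let $\gamma$ be a set function on $U$, and let $A_v$ $(v\in V)$ be pairwise disjoint, possibly empty, subsets of $U$. We call the function
$$X\mapsto\gamma\Big(\bigcup_{v\in X}A_v\Big)$$
a *minor* of $\gamma$. In particular, we may place a copy of $\gamma$ on chosen elements of $V$, which we indicate by subscripts. A function on a subset $V'\subseteq V$ is evaluated at $X$ through $X\cap V'$.

For a set $\Gamma$ of functions, let $\langle\Gamma\rangle$ consist of the nonnegative linear combinations of minors of its members. The *edge* is the function $[\,|X\cap\{x,y\}|=1\,]$, and the *arc* is $\alpha_{x,y}(X)=[x\in X,\ y\notin X]$. They generate the cut functions of undirected and directed networks.

Elements of $U$ lying in no $A_v$ behave like a source that is already present. They can be eliminated by assigning them all to one new element $t$ with $p(t)>f(t)$, which increases $\tau$ by exactly one.

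For a fixed finite set $\Gamma$ of rational-valued functions, consider the following problem.

**Transversal($\Gamma$).** Given $f\in\langle\Gamma\rangle$ as a list of minors with rational weights, a rational demand $p$, and an integer $r$, decide whether $\tau(f,p)\le r$.

We say that $\Gamma$ has a property if all its members do. A function is *monotone* if it is nondecreasing under inclusion. It is *superadditive* if $\gamma(A\cup B)\ge\gamma(A)+\gamma(B)$ for all disjoint $A,B$. These two properties, the sign of the values, and inequalities (1) and (2) all pass from $\Gamma$ to $\langle\Gamma\rangle$.

Call $\Gamma$ *degenerate* if it is monotone, superadditive or nonpositive. Any set containing the edge or the arc is nondegenerate.

**Theorem 4** *For a finite nondegenerate set $\Gamma$ of rational-valued functions, Transversal($\Gamma$) has the following complexity.*

| | $\Gamma$ posi-modular | $\Gamma$ not posi-modular |
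|---|---|---|
| $\Gamma$ submodular | polynomial | NP-complete |
| $\Gamma$ not submodular | coNP-complete | $\Sigma_2^p$-complete |

*The hardness statements hold with polynomially bounded integer weights and demands, and with only one nonzero demand value.*

The remaining sets $\Gamma$ are easy to classify.

**Proposition 5** *Let $\Gamma$ be finite, rational-valued and degenerate. Transversal($\Gamma$) is NP-complete if $\Gamma$ is nonpositive and $\gamma(A)=\gamma(B)=0>\gamma(A\cup B)$ for some $\gamma\in\Gamma$ and disjoint $A,B$. Otherwise it is polynomial.*

*Proof.* For the polynomial cases, we show that all minimal deficient sets are singletons. Let $X$ be nonempty with $f(v)\ge p(v)$ for all $v\in X$. If $f$ is monotone or superadditive, then $f(X)\ge\max_{v\in X}p(v)$. If $\Gamma$ is nonpositive, then $p$ and all terms of positive weight vanish on the singletons of $X$. In the absence of the stated $A,B$, those terms vanish on $X$ too. In each case $X$ is not deficient.

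In the remaining case, $-[x,y\in X]$ belongs to $\langle\Gamma\rangle$. Summing it over the edges of a graph, with $p=0$, encodes vertex cover, as in [13, Lemma 5]. A set $R$ is a transversal exactly when it contains all elements of positive demand and every term of positive weight vanishes on all subsets of $V-R$. This can be checked term by term, so the problem is in NP. □

The next two theorems are the structural and oracle counterparts of Theorem 4.

**Theorem 6** *Let $\Gamma$ be finite, rational-valued, nondegenerate and not posi-modular. Given a family $\mathcal E=\{E_1,\dots,E_m\}$ of nonempty subsets of a set $S$, one can construct in polynomial time a function $f\in\langle\Gamma\rangle$ and a demand $p$ on a set $V\supseteq S$ of size $O(|S|+\sum_j|E_j|)$ such that*
$$\mathcal W(f,p)=\{\hat E_1,\dots,\hat E_m\},\qquad \hat E_j\cap S=E_j,$$
*and $\tau(f,p)=\tau(\mathcal E)$, $\nu(f,p)=\nu(\mathcal E)$.*

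Let $\mathcal B$ be the class of all real-valued functions that are both submodular and posi-modular.

**Theorem 7** *Let $\gamma\notin\mathcal B$. Suppose that a randomized algorithm computes $\tau(f,p)$ with probability at least $2/3$ for every demand $p$ and every $f\in\langle\mathcal B\cup\{\gamma\}\rangle$ given by a value oracle. Then it makes $\Omega(3^{n/3})$ calls in the worst case. If $\gamma$ is not submodular, it makes $\Omega(2^n)$ calls.*

### 2.3 Upper bounds and a normalization

**Lemma 8** *All upper bounds in Theorem 4 hold.*

*Proof.* The question is whether there exists $R$ with $|R|\le r$ such that no $X\subseteq V-R$ is deficient. It therefore lies in $\Sigma_2^p$. A set $R$ is a transversal if and only if
$$\min\{f(X)\mid v\in X\subseteq V-R\}\ge p(v)\quad\text{for all }v\in V-R. \tag{3}$$
For submodular $f$ this can be checked in polynomial time [6], which gives membership in NP. For posi-modular $f$, Theorems 1 and 2 show that $\tau>r$ exactly when there are $r+1$ pairwise disjoint deficient sets. This gives membership in coNP. The polynomial case is Theorem 2. □

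**Lemma 9** *For every finite nondegenerate $\Gamma$, there is a finite set $\Gamma'\subseteq\langle\Gamma\rangle$ that is nonnegative and not monotone, is submodular exactly when $\Gamma$ is, and is posi-modular exactly when $\Gamma$ is.*

*Proof.* If $\Gamma$ is nonnegative, take $\Gamma'=\Gamma$. Otherwise values of both signs occur in $\Gamma$. Hence $\langle\Gamma\rangle$ contains $\pm[x\in X]$, and so all modular functions. Since $\Gamma$ is not superadditive, some two-element minor $g$ has $g(xy)<g(x)+g(y)$. Scaling $g$ and adding a modular function gives the arc.

Let $\Gamma'$ consist of the arc and the functions $\gamma(X)+c|X|$ for $\gamma\in\Gamma$, with $c$ large enough to make them nonnegative. The arc is submodular, but neither monotone nor posi-modular. Also $\Gamma$ is not posi-modular, since it has a negative value. Adding $c|X|$ does not affect submodularity. □

Since $\langle\Gamma'\rangle\subseteq\langle\Gamma\rangle$, we assume throughout Sections 3 and 4 that **$\Gamma$ is nonnegative and not monotone**.

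## 3 Non-submodular Systems

We identify a set $X$ with its indicator variables $z_v=[v\in X]$. A multilinear polynomial in these variables is *admissible* if it has degree at most one, or if it has degree two and $\Gamma$ is not submodular.

**Lemma 10** *Let $u\in V$, and let $q$ be an admissible polynomial in the variables $z_v$ with $v\ne u$. There are $g\in\langle\Gamma\rangle$ on $V$ and $\kappa>0$ such that $g(X)=\kappa+q(X)$ whenever $u\in X$.*

*Proof.* A positive value of a member of $\Gamma$ yields $z_v\in\langle\Gamma\rangle$. Since $\Gamma$ is not monotone, we have $\gamma(A\cup C)<\gamma(A)$ for some member $\gamma$ and disjoint $A,C$. A scaled minor $\eta_{u,v}$ therefore satisfies $\eta(uv)=\eta(u)-1$. On sets containing $u$, it equals a constant minus $z_v$. This gives all linear polynomials up to an additive constant.

The coefficient of $z_vz_w$ in $\eta_{v,w}$ is $\eta(vw)-\eta(v)-\eta(w)\le-1$. If $X,Y$ violate (1) for a member of $\Gamma$, take its minor with $A_u=X\cap Y$, $A_v=X-Y$ and $A_w=Y-X$. After setting $z_u=1$, this minor has a positive coefficient of $z_vz_w$. We can thus produce each quadratic coefficient and then correct the linear ones. Adding a multiple of $z_u$ makes $\kappa$ positive. □

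Here and in Section 4, the constructions combine finitely many fixed gadgets. For rational $\Gamma$ and integer polynomials, all denominators divide a constant depending only on $\Gamma$. Scaling $f$ and $p$ by this constant makes the weights and demands integral.

**Lemma 11** *If $\Gamma$ is not submodular, then deciding whether $\tau(f,p)=0$ is coNP-hard.*

*Proof.* Given a graph $G=(U,E)$ and an integer $1\le k\le|U|$, put $V=U\cup\{u\}$ and
$$q=k-1-\sum_{v\in U}z_v+\sum_{vw\in E}z_vz_w.$$
Take $f=g$ from Lemma 10. Set $p(u)=\kappa$, and $p=0$ elsewhere. Since $f\ge0$, the deficient sets are those that contain $u$ and have $q<0$.

If both ends of an edge are selected, deleting one does not increase $q$. Hence a deficient set exists if and only if $G$ has an independent set of size $k$. □

## 4 Non-posi-modular Systems

In this section we also assume that $\Gamma$ is not posi-modular.

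### 4.1 Amplifying one violated inequality

**Lemma 12** *There is $\varphi\in\langle\Gamma\rangle$ on three elements $a,b,w$ such that*
$$\varphi(aw)=\varphi(a)-1,\qquad \varphi(bw)=\varphi(b)-1,\qquad \varphi(w)\ge1. \tag{4}$$

*Proof.* Let $X,Y$ violate (2) for a member of $\Gamma$. Its minor $g$ with $A_a=X-Y$, $A_b=Y-X$ and $A_w=X\cap Y$ satisfies
$$\delta:=g(a)+g(b)-g(aw)-g(bw)>0.$$
Let $g'$ be $g$ with $a$ and $b$ exchanged. Then $\varphi=\frac2\delta(g+g')+z_w$ satisfies (4). □

Fix an integer $Q\ge1+\max\varphi$. For a finite set $L$, take a complete binary tree with $2^h$ leaves, where $h\ge1$ is least with $2^h\ge|L|$. Identify $L$ with some of the leaves. The other leaves are dummies that belong to no set $X$. Let $T$ consist of $L$ and the inner nodes. Define $F\in\langle\Gamma\rangle$ on $T$ by
$$F=\sum_{w\text{ inner}}Q^{\operatorname{depth}(w)}\,\varphi_{a(w),b(w),w}, \tag{5}$$
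where $a(w),b(w)$ are the children of $w$ and the root has depth zero. The weights are polynomial in $|L|$. For $\ell\in L$, let $P_\ell$ be the node set of the path from $\ell$ to the root.

**Lemma 13** *Let $X\subseteq T$ contain at most one leaf. Put $P=P_\ell$ if $X$ contains the leaf $\ell$, and $P=\emptyset$ if it contains none. If $X\ne P$, then $F(X)\ge F(P)+1$.*

*Proof.* Let $w$ be a deepest node at which $X$ and $P$ differ, and let $t$ be its depth. Then $w$ is an inner node, and $X$ agrees with $P$ on its children.

If $w\in P$, exactly one child of $w$ lies in $X$. By (4), adding $w$ lowers the term of $w$ by $Q^t$. If $w\notin P$, no child lies in $X$, and deleting $w$ lowers that term by at least $Q^t$.

The only other term affected is that of the parent, if $w$ has one. It rises by at most $(Q-1)Q^{t-1}$. Thus $F$ falls by at least one. Repeating this step leads to $P$. □

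### 4.2 Independent tests on shared elements

Let $S$ be a finite set. A *test* over $S$ consists of

- a set $V_j$ with a distinguished *anchor* $u_j$;
- some elements of $V_j-\{u_j\}$, called *ports*, labelled by distinct elements of $S$;
- an admissible integer polynomial $q_j$ in the variables of $V_j-\{u_j\}$.

A set $X\subseteq V_j$ is *bad* for the test if $u_j\in X$ and $q_j(X)<0$.

Take finitely many tests whose sets $V_j$ are disjoint from each other and from $S$. For each $s\in S$, build $T_s$ and $F_s$ as in (5), with root $s$ and with the ports labelled $s$ as leaves. All other inner nodes are new elements. Let $V$ be the union of all $V_j$ and $T_s$. For $X\subseteq V_j$, put
$$\hat X=X\cup\bigcup\{P_\ell\mid \ell\in X\text{ is a port}\}.$$

**Lemma 14** *There are $f\in\langle\Gamma\rangle$ on $V$ and $K>0$ with the following property. If the anchors have demand $K$ and all other elements have demand zero, then the deficient sets are exactly the sets $\hat X$ with $X$ bad for some test. The construction time, the weights and $K$ are polynomial in $|V|$ and the absolute values of the coefficients of the $q_j$.*

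*Proof.* Let $N$ be one plus the sum of the absolute values of all coefficients, so that $q_j\ge-N$ for all $j$. For a port $\ell$ labelled $s$, put $c_\ell=F_s(P_\ell)$. Let $c(X)$ be the sum of $c_\ell$ over the ports in $X$, and set $M=N(1+c(V))$. Write $X_j=X\cap V_j$.

By Lemma 10, there are $g_j\in\langle\Gamma\rangle$ on $V_j$ and $\kappa_j>0$ such that
$$g_j(X)=\kappa_j+q_j(X)-M|X_j-\{u_j\}|-Nc(X_j)\quad\text{whenever }u_j\in X.$$
Put $K=2\max_j\kappa_j$, and define
$$f_j(X)=g_j(X)+M|X_j-\{u_j\}|+(K-\kappa_j)[u_j\in X],$$
$$f=\sum_jf_j+N\sum_{s\in S}F_s.$$
All summands are nonnegative. A set with no anchor has demand zero, and a set with two or more anchors has value at least $K$. Neither is deficient.

Suppose that $u_j$ is the only anchor in $X$. Then
$$f_j(X)=K+q_j(X)-Nc(X_j)\ge K-M. \tag{6}$$
If $X$ meets $V_i$ for some $i\ne j$, then $f_i(X)\ge M$, so $X$ is not deficient.

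Otherwise $f_i(X)=0$ for all $i\ne j$, and $X$ contains at most one leaf of each $T_s$. By Lemma 13, the sum $\sum_sF_s(X)$ equals $c(X_j)$ if $X=\hat X_j$, and is at least $c(X_j)+1$ otherwise. In the second case, (6) gives $f(X)\ge K+q_j(X)+N\ge K$. In the first case, $f(X)=K+q_j(X)$, which is less than $K$ exactly when $X_j$ is bad.

The size bounds follow directly from the definitions. □

*Proof of Theorem 6.* For each $E_j$, take a test consisting of an anchor and one port for each element of $E_j$, with
$$q_j=|E_j|-1-\sum_{\ell\text{ port of }V_j}z_\ell. \tag{7}$$
Its only bad set is $V_j$. By Lemma 14, the deficient sets are the sets $\hat E_j:=\hat V_j$. Each has its own anchor, so all are minimal. Clearly $\hat E_j\cap S=E_j$, and $|V|$ is as claimed.

Map each node of $T_s$ to $s$, and each $u_j$ to an arbitrary element of $E_j$. This map fixes $S$ and sends $\hat E_j$ onto $E_j$ for every $j$. Hence the two families have the same transversal number and the same intersecting pairs. □

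**Corollary 15** *Let $\Gamma$ be as in Theorem 6. Then Transversal($\Gamma$) is NP-hard, and it is NP-hard to approximate $\tau$ within $c\log n$ for some absolute constant $c>0$. Moreover, there are arbitrarily large instances with $\nu=1$ and $\tau=\Omega(\sqrt n)$.*

*Proof.* Hitting set is NP-hard, even to approximate within some constant times the logarithm of the input size [4]. Theorem 6 transfers both statements.

For the last claim, let $S$ be the edge set of the complete graph $K_m$, and let $E_j$ be the set of edges at vertex $j$. Then $\nu=1$, $\tau=\lceil m/2\rceil$ and $n=O(m^2)$. □

### 4.3 Violating both inequalities

**Lemma 16** *If $\Gamma$ is neither posi-modular nor submodular, then Transversal($\Gamma$) is $\Sigma_2^p$-hard.*

*Proof.* Let $\chi(x,y)$ be a 3-CNF formula with $m$ clauses, where $x=(x_1,\dots,x_r)$. It is $\Sigma_2^p$-complete to decide whether some assignment $a$ to $x$ makes $\chi(a,y)$ unsatisfiable [14].

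Let $S$ be the set of the $2r$ literals of $x$. For $i=1,\dots,r$, use the test (7) for $E_i=\{x_i,\bar x_i\}$.

One further test $V_0$ has an anchor, a port for each literal in $S$, and an element $o$ for each occurrence of a literal in a clause. Two distinct occurrences *conflict* if they lie in the same clause or are complementary literals of $y$. For an occurrence $o$ of a literal of $x$, let $\ell(o)$ be the port of that literal in $V_0$. Put
$$q_0=m-1-\sum_oz_o+\sum_{\{o,o'\}\text{ conflicting}}z_oz_{o'}+\sum_{o\text{ an }x\text{-occurrence}}z_o(1-z_{\ell(o)}).$$
Deleting a selected occurrence does not increase $q_0$ if it conflicts with another selected occurrence, or if its port is not selected. After all such deletions, $q_0<0$ means that one occurrence remains in each clause. Therefore, for every assignment $a$,

$$\chi(a,y)\text{ is satisfiable}\iff\text{some bad subset of }V_0\text{ uses only ports of literals true under }a. \tag{8}$$

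Apply Lemma 14 to these $r+1$ tests. Suppose first that $\chi(a,y)$ is unsatisfiable, and let $R\subseteq S$ consist of the $r$ false literals. It meets each $\hat E_i$. By (8), it also meets $\hat X$ for each bad $X\subseteq V_0$. Thus $\tau\le r$.

Conversely, let $R$ be a transversal of size at most $r$. The sets $\hat E_1,\dots,\hat E_r$ are pairwise disjoint, so $R$ consists of one element from each. For every $i$, at least one of $T_{x_i}$ and $T_{\bar x_i}$ is therefore disjoint from $R$. Choose such a literal to be true, and let $a$ be the resulting assignment.

If $\chi(a,y)$ were satisfiable, (8) would give a deficient set consisting of $u_0$, occurrences, and nodes of the trees of true literals. This set would avoid $R$, a contradiction. □

Lemmas 8, 11 and 16 and Corollary 15 prove Theorem 4. The restrictions on weights and demands hold by the constructions in Lemmas 11 and 14.

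## 5 Systems Given by an Oracle

Let $|V|=n$, and define $\sigma(X)=|X|(n+1-|X|)$.

**Lemma 17** *The function $\sigma$ belongs to $\mathcal B$. So do the functions $\sigma(X)\pm[X=Z]$, for every nonempty $Z\subseteq V$.*

*Proof.* For $\sigma$, the slacks in (1) and (2) are
$$2|X-Y|\,|Y-X|\qquad\text{and}\qquad 2|X\cap Y|\,(n+1-|X\cup Y|).$$
When a slack is zero, the corresponding inequality is an identity for every set function. Otherwise the slack is at least two, and the modification changes it by at most two. □

*Proof of Theorem 7.* Apply Lemma 9 to the set consisting of $\gamma$ and the edge, and call the result $\Gamma$. Lemmas 9, 10 and 12 hold for real-valued functions with the same proofs.

We construct a function $f$, a demand $p$ and a family $\mathcal Z$ with the following property. For each $Z\in\mathcal Z$, some $f_Z$ in the class differs from $f$ only at $Z$ and has a different transversal number. On input $f$, the algorithm must then query each $Z$ with probability at least $1/3$. Its expected number of calls is at least $|\mathcal Z|/3$.

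(i) Suppose that $\gamma$ is not submodular. Fix $u\in V$. Since $\sigma$ is quadratic, Lemma 10 gives $g\in\langle\Gamma\rangle$ such that $f=\sigma+g$ has a constant value $\kappa>0$ on the sets containing $u$. Let $p(u)=\kappa$, and $p=0$ elsewhere. Then $\tau(f,p)=0$.

For each $Z\ni u$, the function $f_Z(X)=f(X)-[X=Z]$ lies in the class by Lemma 17, and $\tau(f_Z,p)=1$. Here $|\mathcal Z|=2^{n-1}$.

(ii) Suppose that $\gamma$ is submodular, and hence not posi-modular. We may assume that $n=3k+1$, since up to two elements of demand zero can be ignored by all functions.

The function $\varphi$ of Lemma 12 is now submodular, so $\mu:=\varphi(ab)-\varphi(abw)\ge1$. On four elements $u,v,x,y$, define
$$\psi=\varphi_{u,v,x}+\varphi_{u,v,y}+\theta,$$
where $\theta\in\langle\Gamma\rangle$ is a function on $\{u,v\}$, chosen by Lemma 10 so that $\psi(uv)-\psi(u)=\mu-2$.

By (4) and the definition of $\mu$, every $A\subseteq\{v,x,y\}$ satisfies
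$$\psi(A\cup\{u\})-\psi(u)\ \begin{cases}\ge-1&\text{if }|A|\le1,\\=-2&\text{if }|A|=2.\end{cases} \tag{9}$$
Also by (4),
$$\psi(A)\ge\psi(vxy)+1\quad\text{if }v\in A\subsetneq\{v,x,y\}. \tag{10}$$

Let $V$ consist of $u$ and disjoint blocks $B_i=\{v_i,x_i,y_i\}$ for $i=1,\dots,k$. Put $N=1+\max\sigma$ and $M=N(\psi(vxy)+1)$, and define
$$f=\sigma+N\sum_{i=1}^k\psi_{u,v_i,x_i,y_i}+Mz_u.$$
Let $\mathcal Z$ consist of the $3^k$ sets that contain $u$ and exactly two elements of each block. By (9), $f$ has the same value $C\ge M$ on all of them. Set $p(u)=C+1$, $p(v_i)=M$ and $p(x_i)=p(y_i)=0$.

Each block is deficient, because $f(B_i)=\sigma(B_i)+N\psi(vxy)<M$. A transversal of size at most $k$ would thus be the complement of a member of $\mathcal Z$. These members are deficient too, so $\tau(f,p)>k$.

For $Z\in\mathcal Z$, put $f_Z(X)=f(X)+[X=Z]$, which lies in the class by Lemma 17. No nonempty $X\subseteq Z$ is deficient for $f_Z$:

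- If $X=Z$, its value is $C+1$.
- If $u\in X\subsetneq Z$, then (9) gives $f(X)\ge C+N-\max\sigma=C+1$.
- If $u\notin X$ and some $v_i\in X$, then the demand is $M$, and (10) gives $f(X)\ge M$.
- Otherwise the demand is zero.

Hence $V-Z$ is a transversal for $f_Z$, and $\tau(f_Z,p)\le k$. □

The bound in case (i) is optimal up to a constant factor, since $2^n$ calls determine $f$.

## 6 Systems with a Uniform Demand

Let $p\equiv k$, and write $\mathcal W(f,k)$. Posi-modularity is no longer necessary here, because directed cut functions also yield tree hypergraphs [1, 8, 10]. We identify the condition behind both cases.

A *ring* is a sequence of sets $X_1,\dots,X_h$ with $h\ge3$, indexed modulo $h$, in which every element lies in no set, in one set, or in exactly two consecutive sets. Call $f$ *cyclic* if every ring satisfies
$$\sum_if(X_i)\ge\sum_if(X_i\cap X_{i+1}). \tag{11}$$
This property is preserved by minors and nonnegative combinations.

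Posi-modular functions are cyclic, by the argument of [13, Lemma 9]. Applying (2) twice gives
$$2\sum_if(X_i)\ge\sum_i\big(f(X_i-X_{i+1})+f(X_i-X_{i-1})\big)\ge2\sum_if(X_i\cap X_{i+1}).$$

The cut function $[v\in X,\ T\not\subseteq X]$ of a hyperarc with one head $v$ and tail set $T$ is also cyclic. Indeed, $v$ lies in at most one set $X_i\cap X_{i+1}$, and if that set misses a tail, then so does $X_i$ or $X_{i+1}$. In particular, the arc is cyclic.

**Theorem 18** *If $f$ is cyclic, then $\mathcal W(f,k)$ is a tree hypergraph for every $k\ge0$. If $f$ is also submodular, a minimum transversal of $\mathcal W(f,k)$ can be found in polynomial time.*

*Proof.* A chordless cycle of length at least four in the intersection graph is a ring. Its consecutive intersections are nonempty proper subsets of minimal deficient sets, so they have value at least $k$. This contradicts (11). Hence the intersection graph is chordal.

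Suppose that the Helly property fails. Take a minimal pairwise intersecting subfamily $\{X_i\mid i\in I\}$ with no common element, where $I=\{1,\dots,h\}$ and $h\ge3$. For $\emptyset\ne J\subsetneq I$, put
$$Z_J=\bigcap_{j\in J}X_j,\qquad g(J)=f(Z_J)-f(Z_{I-J}).$$
If $J_1,J_2,J_3$ partition $I$ into nonempty parts, then $Z_{J_1},Z_{J_2},Z_{J_3}$ is a ring. By (11),
$$g(J_1)+g(J_2)\ge-g(J_3)=g(J_1\cup J_2).$$
Repeated application gives $\sum_ig(\{i\})\ge g(I-\{h\})+g(\{h\})=0$.

On the other hand, $Z_{I-\{i\}}$ is nonempty by minimality. For $j\ne i$ it is a proper subset of $X_j$, since it avoids $X_i$ while $X_j$ does not. Thus $f(Z_{I-\{i\}})\ge k>f(X_i)$. Every $g(\{i\})$ is therefore negative, a contradiction.

Theorem 1 now gives the first claim. The second follows from (3) and Theorem 3. □

The theorem covers, for instance, sums of one-headed hyperarcs and arbitrary members of $\mathcal B$. Source location in directed hypergraphs was studied by Bernáth [2], and we claim no novelty for one-headed hyperarcs alone.

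We next show that condition (11) is necessary once arcs are available.

**Theorem 19** *Let $\Gamma$ be a set of nonnegative functions containing the arc. If $\Gamma$ is not cyclic, then $\mathcal W(f,k)$ fails to be a tree hypergraph for some $f\in\langle\Gamma\rangle$ and some $k>0$.*

*Proof.* Take a ring that violates (11) for a member of $\Gamma$. Form the minor $g$ in which $y_i$ stands for $X_i\cap X_{i+1}$ and $w_i$ stands for $X_i-(X_{i-1}\cup X_{i+1})$. With $E_i=\{y_{i-1},w_i,y_i\}$, we have
$$\varepsilon:=\frac1h\sum_i\big(g(y_i)-g(E_i)\big)>0.$$
The numbers $g(E_i)-g(y_i)+\varepsilon$ sum to zero. We can therefore write them as $t_i-t_{i-1}$ for suitable reals $t_i$, indexed modulo $h$. Put
$$a_i=k/2+t_i,\qquad b_i=k/2-t_i-g(y_i),$$
where $k>0$ is large enough that all $a_i,b_i\ge k/4$. Define
$$f=g+\sum_i\big(a_i\alpha_{y_i,w_i}+b_i\alpha_{y_i,w_{i+1}}+k\alpha_{w_i,y_{i-1}}+k\alpha_{w_i,y_i}\big).$$
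Then
$$f(E_i)=g(E_i)+a_{i-1}+b_i=k-\varepsilon,\qquad f(y_i)=g(y_i)+a_i+b_i=k.$$
Moreover, $f(y_{i-1}y_i)\ge a_{i-1}+b_{i-1}+a_i+b_i\ge k$, and every proper subset of $E_i$ containing $w_i$ pays for an arc of weight $k$.

Thus all $E_i$ are minimal deficient sets. They violate the Helly property if $h=3$, and form a chordless cycle if $h\ge4$. □

A second head on a hyperarc already makes the problem hard.

**Proposition 20** *Let $\beta_{t,x,y}(X)=[\,t\notin X,\ X\cap\{x,y\}\ne\emptyset\,]$. Then Transversal($\{\beta\}$) is NP-complete even for a uniform demand.*

*Proof.* The function $\beta$ is submodular, so the problem is in NP. It has the arc as a minor.

Take a 3-CNF formula on $x_1,\dots,x_r$ with clauses $C_1,\dots,C_m$, none containing complementary literals. Let $V$ consist of the literals and new elements $t,c_1,\dots,c_m$. Set $k=4m$ and
$$f=\sum_i\big((k-1)\beta_{t,x_i,\bar x_i}+\alpha_{x_i,\bar x_i}+\alpha_{\bar x_i,x_i}\big)+\sum_j\Big(4\alpha_{t,c_j}+k\alpha_{c_j,t}+k\sum_{\ell\in C_j}\alpha_{c_j,\ell}\Big).$$
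Each pair $\{x_i,\bar x_i\}$ has value $k-1$. Each set $D_j=\{t,c_j\}\cup C_j$ has value $4(m-1)+|C_j|<k$.

Let $X$ be any deficient set. If $t\in X$, then $X$ contains some $c_j$, and hence contains $D_j$. If $t\notin X$, then $X$ contains no $c_j$, and it contains the complement of each of its literals. So every deficient set contains a pair or a set $D_j$.

It follows that $\tau\le r$ if and only if the formula is satisfiable. □

## 7 Applications

Fix a rational $\varepsilon>0$. The link function with $\gamma(x)=1+\varepsilon$, $\gamma(y)=1$ and $\gamma(xy)=0$ is submodular. It violates (2) for the sets $\{x,y\}$ and $\{y\}$. Corollary 15, with the extra source $t$ of Section 2.2, gives the following.

**Corollary 21** *For every fixed $\varepsilon>0$, minimum-cardinality source location with nonuniform demands is NP-hard in directed networks whose opposite arcs have capacities within a factor $1+\varepsilon$ of each other. It is NP-hard to approximate within $c\log n$ for some constant $c>0$.*

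For $\varepsilon=0$ the problem is polynomial by Theorem 2.

Next consider hypergraphs with general splitting functions [15], where we allow a vertex to occur repeatedly in a hyperedge. A function $\gamma$ on $U$ is *symmetric* if $\gamma(X)=\gamma(U-X)$. For such a function, replacing $Y$ by $U-Y$ turns (1) into (2). Only two cells of Theorem 4 can then occur.

**Corollary 22** *Let $\Gamma$ be a finite set of nonnegative symmetric rational-valued functions. Transversal($\Gamma$) is polynomial if $\Gamma$ is submodular, and $\Sigma_2^p$-complete otherwise.*

For example, charge a hyperedge of size four $1$ for a 1–3 split and a rational $w\ge0$ for a 2–2 split. The problem is polynomial for $1\le w\le2$ and $\Sigma_2^p$-complete for every other $w$.

Finally, the external network problem uses pair demands $\rho:V^2\to\mathbb R_+$. The demand of $X$ is $\max\{\rho(u,v)\mid u\in X,\ v\notin X\}$, taken to be zero for $X=\emptyset$ and $X=V$.

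**Corollary 23** *The table in Theorem 4 also holds for pair demands.*

*Proof.* Theorem 2 is proved in [13] for pair demands as well. Check (3) becomes one submodular minimization per ordered pair, together with $f(V)\ge0$ if $R=\emptyset$. This gives the upper bounds.

For hardness, add two elements $t,t'$ on which $f$ does not depend. Put $\rho(v,t)=\rho(t,v)=p(v)$ for the old elements $v$, put $\rho(t,t')=\rho(t',t)=1$, and let all other demands be zero. The minimal deficient sets are now $\{t\}$, $\{t'\}$ and the old ones. □

## 8 Concluding Remarks

For element or pair demands, the hypotheses of [13] describe exactly the nondegenerate finite sets of rational local functions that admit a polynomial-time algorithm, unless P = NP. In the oracle model, they describe a maximal tractable class closed under minors and nonnegative combinations, with no complexity assumption.

Two questions remain open. The first is the complexity classification for uniform demands. Theorem 19 shows that a non-cyclic term destroys the tree structure, but it does not show that every such term causes NP-hardness. The second is whether some proper extension of $\mathcal B$ can be handled with $3^{n/3+o(n)}$ oracle calls.
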